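# One lemma for comparing representations of doxastic states

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected preorder on the models of a finite propositional alphabet can be stored as a list of pairs, a sequence of levels, a history of natural revisions or a history of lexicographic revisions. Liberatore proved that each form expresses every such preorder, and ranked them by size up to polynomials. Lists of pairs are the largest, levels and natural histories tie, and lexicographic histories are the smallest. This article derives that theorem from a single lemma. If each natural revision in a history is replaced by the beliefs it produces, the new sequence describes the same preorder both as a sequence of levels and as a lexicographic history. The replacement does not alter mutually inconsistent formulae, so the translations from levels need no proof of their own.

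## 1 Introduction

The keys are in the apartment. They are in the bag. The bag is opened, and is empty. What is left to believe? That the keys are in the apartment, outside the bag. The last news contradicts the current beliefs, so it is added to earlier ones.

An agent that reasons this way needs more than its current beliefs. It needs a *doxastic state*, a ranking of the possible situations by plausibility. With $n$ propositional variables there are $2^n$ situations, so the way the ranking is written down matters. Liberatore [Lib24] compared four ways:

- **Explicit orders** list the outcome of every comparison.
- **Level orders** describe each degree of plausibility by a formula.
- **Natural orders** list natural revisions [Spo88, Bou96] that build the ranking from total ignorance.
- **Lexicographic orders** do the same with lexicographic revisions [Spo88, Nay94].

His results combine into the following statement, drawn in Figure 1.

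**Main theorem** [Lib24]. *The following hold for connected preorders on the models of $n$ propositional variables.*

1. *Each of the four representations expresses all of them.*
2. *Explicit orders translate into the other three in polynomial time. Level orders translate into natural and lexicographic orders in polynomial time.*
3. *Natural orders translate into level and lexicographic orders of polynomial size, in polynomial space.*
4. *No other polynomial-size translation between two of the four exists. A lexicographic order of size $n$ requires at least $2^n-1$ formulae as a level or natural order. An order of size $O(n)$ in the three representations by formulae requires at least $2^n$ pairs as an explicit order.*

```
        lexicographic
          ↗       ↖
     level    ⇄    natural
          ↖       ↗
           explicit
```

*Figure 1: The polynomial-size translations are these arrows and their compositions.*

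The original proof analyzes four translations separately: from natural and from lexicographic orders to levels, and from levels back to each. With the lower bound, it takes sixteen lemmas.

The present proof takes one. It records what is believed after each natural revision. For the keys, the record is "apartment and not bag", "apartment and bag", "apartment", latest first. The lemma says that the natural order of the history is both the level order and the lexicographic order of this record. Three features of the record do the rest.

- Its formulae are conjunctions of revisions. This gives the translations from natural orders.
- It equals the history if the revisions are mutually inconsistent. This gives the translations from level orders.
- It has one formula per revision. This bounds the number of equivalence classes of a natural order.

Section 2 fixes the definitions. Section 3 states the lemma, and Section 4 draws the main theorem from it. Section 5 credits the earlier ideas behind the lemma, and Section 6 concludes. The proofs are in Appendix A. They assume no result from the literature.

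## 2 Definitions

The alphabet is $x_1,\ldots,x_n$, with $n\geq 1$. A model is a truth assignment to it, and $Mod(F)$ is the set of models of a formula $F$. A connected preorder is a reflexive and transitive relation $\leq$ on models under which any two are comparable. Lower models are more plausible. Two models are in the same *class* if $I\leq J$ and $J\leq I$. The minimal models of $F$ are

$$\min(F,\leq)=\{I\in Mod(F)\mid I\leq K \text{ for all } K\in Mod(F)\}.$$

Throughout, $S=[S_1,\ldots,S_m]$ is a sequence of formulae, which need not be consistent. If $m\geq1$, its tail is $R=[S_2,\ldots,S_m]$. In a history, $S_1$ is the latest revision. The size $|S|$ counts the occurrences of variables, constants and connectives, so $m\leq|S|$.

### 2.1 The explicit order

**Definition 1.** The explicit order of a connected preorder is the list of the pairs $\langle I,J\rangle$ such that $I\leq J$.

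By reflexivity, the list has at least $2^n$ pairs.

### 2.2 The level order

**Definition 2.** The *level* of a model $I$ in $S$ is the least $i$ such that $I\models S_i$, or $m+1$ if there is none. In the level order $\mathrm{lev}(S)$, the comparison $I\leq J$ holds when the level of $I$ is at most that of $J$.

A *partition* is a sequence in which every model satisfies exactly one formula. The basic definition in [Lib24] only admits partitions, and Definition 2 appears there as a variant. The main theorem is proved here under both conventions. The link between them is the partition

$$P(S)=[\,S_1,\ \ S_2\wedge\neg S_1,\ \ \ldots,\ \ S_m\wedge\neg S_1\wedge\cdots\wedge\neg S_{m-1},\ \ \neg S_1\wedge\cdots\wedge\neg S_m\,],$$

with $P([\,])=[\mathsf{true}]$. It is computable in polynomial time. Its $i$-th formula holds exactly in the models of level $i$, so $\mathrm{lev}(P(S))=\mathrm{lev}(S)$.

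### 2.3 The lexicographic order

**Definition 3.** In $\mathrm{lex}([\,])$, all comparisons hold. For $m\geq1$, the comparison $I\leq J$ holds in $\mathrm{lex}(S)$ when

- $I\models S_1$ and $J\not\models S_1$, or
- $I$ and $J$ give $S_1$ the same value, and $I\leq J$ holds in $\mathrm{lex}(R)$.

This is the dictionary order on the strings of truth values of $S_1,\ldots,S_m$, with true before false. In particular, it is a connected preorder.

### 2.4 The natural order

A natural revision promotes the minimal models of the new formula and leaves the others in their order.

**Definition 4.** In $\mathrm{nat}([\,])$, all comparisons hold. For $m\geq1$, let $A=\min(S_1,\mathrm{nat}(R))$. The comparison $I\leq J$ holds in $\mathrm{nat}(S)$ when

- $I\in A$, or
- $J\notin A$, and $I\leq J$ holds in $\mathrm{nat}(R)$.

### 2.5 Equivalence and translations

Two orders are *equivalent* if they are the same relation on models, however they are written. A *translation* maps each order of one representation to an equivalent order of another, over the same alphabet.

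## 3 Classes

The classes of a natural order can be read from the beliefs held along its history. These are obtained as for the keys: each revision is conjoined with the latest beliefs that it does not contradict.

**Definition 5 (Trace).** The *trace* of $S$ is the sequence $B=[B_1,\ldots,B_m]$ defined for $i=m,m-1,\ldots,1$ by

$$B_i=\begin{cases}S_i\wedge B_c & \text{if $B_c$ is the first of $B_{i+1},\ldots,B_m$ consistent with $S_i$,}\\ S_i&\text{if none of them is.}\end{cases}$$

Let $a$ stand for the apartment and $b$ for the bag. The history $[\neg b,\ b,\ a]$ has trace $[\neg b\wedge a,\ b\wedge a,\ a]$. These formulae overlap. This does no harm, since a model takes the level of the first formula it satisfies. A new revision therefore adds one formula to the trace and rewrites none.

**Lemma 1.** *If $B$ is the trace of $S$, then $\mathrm{nat}(S)=\mathrm{lev}(B)=\mathrm{lex}(B)$.*

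The reason is that $B_1$ describes the minimal models of $S_1$, and all three orders move these to the front. The lexicographic order also keeps their previous ranking, but they were all tied.

The trace of a partition is the partition itself, because the first case of Definition 5 never applies.

**Corollary 1.** *If $S$ is a partition, then $\mathrm{nat}(S)=\mathrm{lev}(S)=\mathrm{lex}(S)$.*

## 4 Comparison

What can each representation express, and at what cost? Theorems 1 to 4 give the answer. Together they are the main theorem.

### 4.1 Expressivity

Level and lexicographic orders are connected preorders, and so are natural orders by Lemma 1. Conversely, writing a formula for each class of a connected preorder gives a partition, to which Corollary 1 applies.

**Theorem 1.** *Every connected preorder is the level, natural and lexicographic order of one partition, which is computable in polynomial time from its explicit order.*

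If size is disregarded, each representation therefore translates into every other.

### 4.2 Compactness

#### 4.2.1 From level to natural and lexicographic orders

A partition is left as it is. Any other sequence is first turned into a partition.

**Theorem 2.** *Level orders translate into natural and lexicographic orders in polynomial time.*

#### 4.2.2 From natural to level and lexicographic orders

The trace serves for both translations. It is small because no revision is used twice in the same conjunction.

**Theorem 3.** *Natural orders translate into level and lexicographic orders of polynomial size, in polynomial space. The level order may be required to be a partition.*

### 4.3 The missing translations

A sequence of $m$ formulae has at most $m+1$ levels. The trace carries this limit over to natural orders. Lexicographic orders escape it.

**Theorem 4.**

1. *Every level or natural order equivalent to $\mathrm{lex}([x_1,\ldots,x_n])$ has at least $2^n-1$ formulae.*
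2. *Let $F=x_1\wedge\cdots\wedge x_n$. The level, natural and lexicographic orders of $[F,\neg F]$ coincide and have size $O(n)$, but their explicit order has at least $2^n$ pairs.*

### 4.4 The degree of the polynomial

The main theorem only asks for some polynomial bound from natural to level orders. The following supplement, which is not used elsewhere, shows that the right bound is quadratic.

**Theorem 5.** *Every natural order $S$ of $m\geq1$ formulae is the level order of a partition of size $O(m|S|)$. Every level order equivalent to $\mathrm{nat}([x_n,\ldots,x_1])$, partition or not, has size at least $n(n+1)/2$.*

## 5 Related work

The main theorem is due to Liberatore [Lib24]. So are the fact that a partition translates into itself, the example $[x_1,\ldots,x_n]$ and the idea of counting its classes. His Lemma 2 identifies the minimal models of a formula in a partition. The first step in the proof of Lemma 1 is the same observation for overlapping formulae.

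Two details differ from the arXiv version of that article. Its Theorem 8 reads "at most $2^n-1$" where its proof gives "at least". The proof of its Theorem 2 concludes that natural orders at most doubles in size when turned into levels, overlooking that the formula of a split class is written twice. Theorem 5 rules out any linear bound. The polynomial bound in his statement is unaffected.

Lemma 1 has two further ancestors. Boutilier [Bou93, Bou96] determined the beliefs after a sequence of natural revisions by going back to the most recent compatible revision. Definition 5 is in substance his recurrence, started from total ignorance. Liberatore [Lib23, Theorem 1] showed that a natural revision equals a lexicographic revision by its minimal models. He later noted that the two operators agree on formulae contained in one class [Lib25, Lemma 2]. The first row of the table in the proof of Lemma 1 is this fact.

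These articles by Liberatore describe a natural revision by splitting a list of disjoint classes. What the present proof adds is to leave the list of past beliefs unsplit and read it in two ways within one induction. The level reading locates the minimal models, and their minimality justifies the lexicographic reading. Since partitions are their own traces, the translations from levels become a special case of the translations from natural orders.

Rott [Rot09] expressed many revision operators, including these two, as operations on prioritized lists of formulae. Coste-Marquis, Lang, Liberatore and Marquis [CLLM04] compared the expressivity and succinctness of languages for preferences.

## 6 Conclusions

The comparison of the four representations rests on one identity: $\mathrm{nat}(S)=\mathrm{lev}(B)=\mathrm{lex}(B)$, where $B$ is the trace of $S$. On arbitrary sequences it translates natural orders and bounds their number of classes. On partitions it translates level orders and gives universality.

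The trace is built by conjunction alone. If the revisions are Horn formulae, so are the formulae of the trace, and it is computable in polynomial time because Horn consistency is [DG84]. This applies to the translations into lexicographic orders and overlapping levels. Passing to a partition introduces negations, which may leave the Horn fragment.

One question is not settled here. Theorem 5 shows that a quadratic increase from natural to level orders is unavoidable, but does not say whether the same holds from natural to lexicographic orders.

## A Proofs

**Lemma 1.** *If $B$ is the trace of $S$, then $\mathrm{nat}(S)=\mathrm{lev}(B)=\mathrm{lex}(B)$.*

*Proof.* By induction on $m$. If $m=0$, all comparisons hold in all three orders.

Let $m\geq1$. The trace of the tail $R$ is $T=[B_2,\ldots,B_m]$. By induction, $\mathrm{nat}(R)$, $\mathrm{lev}(T)$ and $\mathrm{lex}(T)$ are the same relation $\leq$. Number the levels of $T$ from $2$ to $m+1$, and put $B_{m+1}=\mathsf{true}$. Let $c$ be the index used to define $B_1$, with $c=m+1$ in the second case of Definition 5. In both cases $B_1$ is equivalent to $S_1\wedge B_c$.

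No model of $S_1$ satisfies any of $B_2,\ldots,B_{c-1}$. The models of $S_1$ therefore have level at least $c$ in $T$, and those of level exactly $c$ are the models of $B_1$. By the choice of $c$, these exist unless $S_1$ has no models at all. Either way,

$$Mod(B_1)=\min(S_1,\leq).$$

Definitions 4, 2 and 3 now say whether $I$ is less than or equal to $J$ in each order:

| $I\models B_1$ | $J\models B_1$ | $\mathrm{nat}(S)$ | $\mathrm{lev}(B)$ | $\mathrm{lex}(B)$ |
|:-:|:-:|:-:|:-:|:-:|
| yes | yes | true | true | $I\leq J$ |
| yes | no | true | true | true |
| no | yes | false | false | false |
| no | no | $I\leq J$ | $I\leq J$ | $I\leq J$ |

In the first row, $I$ is a minimal model of $S_1$ and $J$ is a model of $S_1$, so $I\leq J$ is true. The last three columns coincide. ∎

**Corollary 1.** *If $S$ is a partition, then $\mathrm{nat}(S)=\mathrm{lev}(S)=\mathrm{lex}(S)$.*

*Proof.* If $B_j=S_j$ for all $j>i$, none of these formulae is consistent with $S_i$, so $B_i=S_i$. Hence $B=S$, and Lemma 1 applies. ∎

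**Theorem 1.** *Every connected preorder is the level, natural and lexicographic order of one partition, which is computable in polynomial time from its explicit order.*

*Proof.* Sort the $2^n$ models into their classes, in increasing order. Write each model as a conjunction of $n$ literals, and each class as the disjunction of its models. The result is a partition whose level order is the given preorder. By Corollary 1, its natural and lexicographic orders are the same. The time is polynomial in the input, which has at least $2^n$ pairs. ∎

**Theorem 2.** *Level orders translate into natural and lexicographic orders in polynomial time.*

*Proof.* Map $S$ to $P(S)$. By Corollary 1,

$$\mathrm{lev}(S)=\mathrm{lev}(P(S))=\mathrm{nat}(P(S))=\mathrm{lex}(P(S)).\qquad∎$$

**Theorem 3.** *Natural orders translate into level and lexicographic orders of polynomial size, in polynomial space. The level order may be required to be a partition.*

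*Proof.* Map $S$ to its trace $B$, or to $P(B)$ if a partition is required. Lemma 1 gives equivalence. Each $B_i$ is a conjunction of members of $S$ with strictly increasing indexes. Its size is at most $|S|+m\leq2|S|$, so $|B|\leq2m|S|$. Computing $B$ takes at most $m^2$ consistency tests on such conjunctions. Each test runs in polynomial space by trying the assignments one at a time. ∎

**Theorem 4.**

1. *Every level or natural order equivalent to $\mathrm{lex}([x_1,\ldots,x_n])$ has at least $2^n-1$ formulae.*
2. *Let $F=x_1\wedge\cdots\wedge x_n$. The level, natural and lexicographic orders of $[F,\neg F]$ coincide and have size $O(n)$, but their explicit order has at least $2^n$ pairs.*

*Proof.* Distinct models give distinct strings of values to $x_1,\ldots,x_n$, so $\mathrm{lex}([x_1,\ldots,x_n])$ has $2^n$ classes. A level order of $m$ formulae has at most $m+1$ classes. So does a natural order of $m$ formulae, since it is the level order of its trace. Equivalence forces $m+1\geq2^n$.

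For the second claim, $[F,\neg F]$ is a partition of size $O(n)$, so Corollary 1 applies. The explicit order contains the $2^n$ pairs $\langle I,I\rangle$. ∎

This completes the proof of the main theorem. Only the supplement remains.

**Theorem 5.** *Every natural order $S$ of $m\geq1$ formulae is the level order of a partition of size $O(m|S|)$. Every level order equivalent to $\mathrm{nat}([x_n,\ldots,x_1])$, partition or not, has size at least $n(n+1)/2$.*

*Proof.* Let $B$ be the trace of $S$ and $B_{m+1}=\mathsf{true}$. Let $c(k)>k$ be the index used to define $B_k$, or $m+1$ if there is none. Then $B_k$ is equivalent to $S_k\wedge B_{c(k)}$. For $i=1,\ldots,m+1$, put

$$Q_i=B_i\wedge\bigwedge_{k\,:\,c(k)=i}\neg S_k .$$

Let $I$ be a model of $B_i$. If it satisfies some $S_k$ with $c(k)=i$, it satisfies $B_k$, so its level in $B$ is less than $i$. Conversely, suppose its level is less than $i$, and take the largest $k<i$ with $I\models B_k$. Then $I\models S_k\wedge B_i$, which gives $c(k)\leq i$. Also $I\models B_{c(k)}$, which gives $c(k)\geq i$ by the choice of $k$. Thus $I$ satisfies some $S_k$ with $c(k)=i$.

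The models of $Q_i$ are therefore exactly those of level $i$. The sequence $Q$ is a partition, and $\mathrm{lev}(Q)=\mathrm{lev}(B)=\mathrm{nat}(S)$. Each $\neg S_k$ is added once, so $|Q|=|B|+O(|S|)=O(m|S|)$.

For the lower bound, the trace of $[x_n,\ldots,x_1]$ is $[x_n\wedge\cdots\wedge x_1,\ \ldots,\ x_2\wedge x_1,\ x_1]$. By Lemma 1, the classes are $C_n,\ldots,C_0$ in increasing order, where $C_k$ contains the models whose longest initial run of true variables is $x_1,\ldots,x_k$.

In an equivalent level order, each $C_k$ with $k\geq1$ has a formula of its own, since it is not the last class. This formula is true on $C_k$ and false on $C_{k-1},\ldots,C_0$. For $i\leq k$, making $x_i$ false moves a model from $C_k$ to $C_{i-1}$, and so changes the value of the formula. The formula therefore mentions all of $x_1,\ldots,x_k$. The total size is at least $1+\cdots+n$. ∎

## References

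Numbered results of [Lib23] and [Lib24] refer to the arXiv versions.

[Bou93] C. Boutilier. Revision sequences and nested conditionals. In *Proceedings of IJCAI*, 1993.

[Bou96] C. Boutilier. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25(3):263–305, 1996.

[CLLM04] S. Coste-Marquis, J. Lang, P. Liberatore and P. Marquis. Expressive power and succinctness of propositional languages for preference representation. In *Proceedings of KR*, 2004.

[DG84] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[Lib23] P. Liberatore. Mixed iterated revisions: rationale, algorithms, and complexity. *ACM Transactions on Computational Logic*, 2023. Preprint: On mixed iterated revisions, arXiv:2104.03571.

[Lib24] P. Liberatore. Representing states in iterated belief revision. *Artificial Intelligence*, 2024. arXiv:2305.09200.

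[Lib25] P. Liberatore. Iterated belief revision: from postulates to abilities. arXiv:2507.02319, 2025.

[Nay94] A. Nayak. Iterated belief change based on epistemic entrenchment. *Erkenntnis*, 41:353–390, 1994.

[Rot09] H. Rott. Shifting priorities: simple representations for twenty-seven iterated theory change operators. In *Towards Mathematical Philosophy*, pages 269–296. Springer, 2009.

[Spo88] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, pages 105–134. Kluwer, 1988.
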